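# The period of relatively optimal strategies in finite-horizon Markov decision processes and simple stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counter that selects the actions in a finite-horizon Markov decision process (MDP) or simple stochastic game (SSG) has an initial phase and a period. We ask how the two trade against each other when one deterministic counter, indexed by the number of remaining moves, must serve all horizons and start states with relative error $\epsilon$. The error is measured against the gap between the finite-horizon and the infinite-horizon value. For MDPs with $n$ states and an initial phase of length $O(\epsilon^{-1/j})$, we show that the worst-case period is $2^{\Theta(\sqrt{jn\log(1+n/j)})}$, for every integer $j\ge1$. With an initial phase of length $O(\log\epsilon^{-1})$ it is $2^{\Theta(n)}$. For SSGs, a period of at most $2^n$ suffices with an initial phase of length $O(\log\epsilon^{-1})$, and period $2^{n-o(n)}$ can be necessary for every $\epsilon<1/3$, however long the initial phase is. The constants in the length of the initial phase depend on the game. The period does not depend on $\epsilon$.

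## 1 Introduction

**Finite-horizon games and counters.** In an SSG [8], one player tries to reach a terminal state, the other tries to prevent this, and some moves are decided by coin tosses. An MDP is an SSG without the second player. With a finite horizon, the best action depends on the number of remaining moves.

Chatterjee and Ibsen-Jensen [7] studied strategies that track time with a counter, and divided the counter into an *initial phase* of length $N$ and a *period* $p$. They obtained tight memory bounds for additive error $\epsilon$. For optimal strategies they gave MDPs with $n$ states that need period $2^{\Omega(\sqrt{n\log n})}$, and they conjectured that period $2^n$ always suffices.

**Relative error.** For a fixed horizon, all counting can be done in the initial phase. We therefore consider one rule for all horizons, indexed by the number of remaining moves. Two extremes then arise.

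With an additive error the period is irrelevant, because a memoryless strategy is nearly optimal for long horizons. With no error there may be no period at all (Lemma 10), so the conjecture fails in this reading.

The examples of [7] suggest an intermediate requirement. There, a wrong action has a tiny additive cost but multiplies the probability of missing the deadline by a constant. We ask that the loss be at most $\epsilon$ times the loss that the deadline itself causes. In particular, Player 1 must then fail with at most $1+\epsilon$ times the optimal probability. Which pairs $(N,p)$ achieve this?

**Our contribution.** We determine the worst-case period for games with $n$ states as follows (Theorems 8, 12 and 15). The constants in the first column depend on the game, while those in the exponents are absolute.

| Initial phase | MDPs | SSGs |
|---|---|---|
| $O(\epsilon^{-1})$ | $2^{\Theta(\sqrt{n\log n})}$ | $2^{n-o(n)}$ |
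| $O(\epsilon^{-1/j})$, integer $j\ge1$ | $2^{\Theta(\sqrt{jn\log(1+n/j)})}$ | $2^{n-o(n)}$ |
| $O(\log\epsilon^{-1})$ | $2^{\Theta(n)}$ | $2^{n-o(n)}$ |

All entries are at most $2^n$. Hence the conjectured bound holds for every positive relative error, and its base 2 is optimal for SSGs. For MDPs, the lower bound of [7] and the conjectured bound are, up to constants in the exponent, the two ends of one trade-off.

**Related work.** Aperiodic optimal actions in dynamic programming go back to Bather [6]; see [10] for a recent instance. Schweitzer and Federgruen [15] proved periodicity and geometric convergence of undiscounted value iteration. Zijm [16] gave asymptotic expansions for one-player recursions with nonnegative matrices. Growth rates of two-player recursions are studied in [1], and strategies for long reachability horizons in [4]. To our knowledge, the trade-off above has not been considered.

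Our upper bounds need an expansion for two players, with control of the period at each order. We derive it using Laurent series in the style of Miller and Veinott [14] and Kohlberg [11], and the period bounds of [2, 13]. Our lower bounds borrow three ideas: combining primes from [7], representing a number as a difference of two variables as in [5], and the monotone Boolean counter of Enciso and Just [9]. The new constructions are a tower of counters whose values grow only polynomially, and a game that runs two Boolean counters on the same states.

**Organization of the paper.** Section 2 contains the definitions and Section 3 the upper bounds. Sections 4 and 5 give the lower bounds for MDPs and SSGs, respectively.

## 2 Definitions

*Games and values.* An SSG $G$ has a terminal state $\perp$ and a set $S$ of $n$ further states, each with two outgoing arcs. Each state of $S$ belongs to Player 1, belongs to Player 2, or is a coin toss state. In an MDP, Player 2 has no states.

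Let $v_t(s)$ be the optimal probability of reaching $\perp$ from $s$ within $t$ moves. Then $v_t(\perp)=1$, $v_0=0$ on $S$, and $v_{t+1}=\Phi(v_t)$. Here $\Phi$ takes the maximum, minimum or average over the successors, for the three kinds of states. The vectors $v_t$ increase to the infinite-horizon value $v=\Phi(v)$. The *gap* is $g_t=v-v_t$.

*Schedules.* A *schedule* for a player is a sequence $\pi=(\pi_t)_{t\ge1}$ of deterministic memoryless strategies, where $\pi_t$ is used when $t$ moves remain. It has *initial phase* $N$ and *period* $p$ if $\pi_{t+p}=\pi_t$ for all $t>N$. The initial phase thus governs the last $N$ moves of a play. Let $v^\pi_t(s)$ be the probability of reaching $\perp$ within $t$ moves when the opponent best responds to $\pi$.

*Relative optimality.* A schedule is *relatively $\epsilon$-optimal* if
$$|v^\pi_t(s)-v_t(s)|\le\epsilon\,g_t(s)\qquad\text{for all } t \text{ and } s.$$
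Let $P_j(G)$ be the least $p$ such that, as $\epsilon\to0$, both players have relatively $\epsilon$-optimal schedules with period $p$ and initial phase $O(\epsilon^{-1/j})$. Define $P_\infty(G)$ in the same way with $O(\log\epsilon^{-1})$. Clearly $P_1\le P_2\le\dots\le P_\infty$.

*Systems.* A *system* on a finite set $U$ is a map $F:\mathbb R^U\to\mathbb R^U$ of the form
$$F(x)_s=\gamma_s\operatorname{op}_s\big(x_{s'}:s'\in D(s)\big).$$
Here $\gamma_s>0$, $D(s)$ is a nonempty multiset of *successors*, and the *type* $\operatorname{op}_s$ is min, max or sum. A system is monotone, positively homogeneous and Lipschitz. On positive vectors it is nonexpansive for
$$d(x,y)=\max_s|\ln x_s-\ln y_s|.$$
Selecting extremal successors gives a nonnegative matrix $M$ with $F(x)=Mx$, and $M$ depends only on how the coordinates of $x$ are ordered. We write $F|_A$ for the system on $A$ obtained by deleting the arcs that leave $A$, provided every state of $A$ keeps a successor.

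*Periodic orbits.* A sequence is *negligible* if it is $O(\theta^t)$ for some $\theta<1$. Let $\Lambda(m)$ be the largest order of a permutation of $m$ letters, with $\Lambda(0)=1$. Landau [12] showed that $\ln\Lambda(m)\sim\sqrt{m\ln m}$. We use two further known results.

**Theorem 1.** *Let $f:\mathbb R^m\to\mathbb R^m$ be monotone.*

*(a) ([13]; see also [3, Theorems 2.1 and 4.2].) If $f$ has a fixed point and commutes with adding constant vectors, then every orbit converges to a periodic orbit of period at most $\binom m{\lfloor m/2\rfloor}\le2^m$.*

*(b) ([2].) If $f$ is convex and has a Lyapunov stable fixed point, then every Lyapunov stable periodic point has period at most $\Lambda(m)$.*

Part (b) also holds for concave $f$, by the substitution $x\mapsto-x$.

## 3 Upper bounds on the period

The idea is to sort the states by the polynomial factor $t^k$ in their gap. We will show that relative accuracy $t^{-j}$ requires following only the oscillations created at states with $k<j$.

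### 3.1 A normal form for the gap

Call an arc $(s,s')$ *tight* if $s$ is a coin toss state or $v(s')=v(s)$. Let $U$ be the set of states with $g_t(s)>0$ for all $t$. Let $F$ be given by the tight arcs inside $U$. Its types are min for Player 1, max for Player 2, and sum for coin toss states, with weights $1$, $1$ and $1/2$.

A memoryless strategy $\sigma$ is *admissible* if it uses arcs of $F$ on $U$, and elsewhere uses tight arcs that lead outside $U$. Let $\Phi^\sigma$ and $F^\sigma$ be the maps with the choices of $\sigma$ fixed.

**Lemma 2.** *The map $F$ is a system, and $g_{t+1}=F(g_t)$ on $U$ for large $t$. Every choice of arcs of $F$ by a player extends to an admissible strategy. There is $\eta>0$ such that, if $\sigma$ is admissible and $0\le h<\eta$ vanishes outside $U$, then $v-\Phi^\sigma(v-h)$ vanishes outside $U$ and equals $F^\sigma(h)$ on $U$.*

**Proof.** Take $\eta$ below $|v(s)-v(s')|$ for all non-tight arcs. If $0\le h<\eta$, then $v-\Phi(v-h)$ is the minimum, maximum or average of $h$ over the tight successors, for the three kinds of states.

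The gaps decrease to $0$, so this applies to $h=g_t$ for large $t$, and by then $g_t$ vanishes outside $U$. Hence a state of Player 1 is in $U$ exactly when all its tight successors are. Any other state is in $U$ exactly when some tight successor is. All claims follow. ∎

If $U$ is empty, then any admissible strategy is optimal after a constant initial phase. So assume $U\neq\emptyset$, and regard $g_t$ as a vector on $U$.

For a system $F$, a partition $U=A\sqcup B$, a number $\alpha>0$ and a positive vector $\beta$ on $B$, consider
$$\alpha X=1+F(X)\ \text{ on }A,\qquad X=\beta\ \text{ on }B.\tag{1}$$
A positive vector is a *supersolution* or *subsolution* if both relations hold with $\ge$ or $\le$, respectively.

**Lemma 3.** *Every subsolution is below every supersolution. If there is a supersolution, then (1) has a unique positive solution. If $\alpha=\rho+\delta$, the vector $\beta$ is rational in $\delta$, and a positive solution exists for all small $\delta>0$, then that solution is rational in $\delta$ for small $\delta>0$.*

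**Proof.** Let $X'$ be a subsolution and $X''$ a supersolution. Suppose $\lambda=\max_sX'_s/X''_s>1$. The maximum is attained at some $s\in A$, where
$$\alpha X'_s\le1+\lambda F(X'')_s<\lambda\alpha X''_s,$$
a contradiction. This also gives uniqueness. Iterating (1) from $0$ on $A$ gives an increasing sequence bounded by any supersolution, and hence existence.

Along some sequence $\delta\downarrow0$ the solutions select the same matrix $M$. Since $M_{AA}X_A<\alpha X_A$, the matrix $\alpha I-M_{AA}$ is invertible there. Cramer's rule gives rational functions that agree with the solutions along the sequence. Their signs and order are constant for small $\delta>0$, so they solve (1) for all such $\delta$. ∎

If a rational function $X(\delta)$ has principal part $\sum_{i\ge0}c_i\delta^{-i-1}$ at $0$, put
$$[X](\tau)=\sum_ic_i\binom\tau i.$$
Pascal's rule gives $[(1+\delta)X](\tau)=[X](\tau+1)$. A pole of order $k+1$ gives a polynomial of degree $k$. If $X\ge X'$ for small $\delta>0$, then $[X]\ge[X']$ for large $\tau$. Consequently, for a system $E$ and a rational vector $X$,
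$$(1+\delta)X_s-E(X)_s=O(1)\ \Longrightarrow\ [X_s](\tau+1)=E([X](\tau))_s\ \text{ for large }\tau.\tag{2}$$

Given degrees $k_s$, call a sequence of positive vectors *regular* if $y_t(s)=\Theta(t^{k_s})$ for all $s$.

**Lemma 4.** *There are rates $\rho_s>0$, integer degrees $k_s\ge0$, and a system $E$, obtained from $F$ by deleting arcs and changing weights, with the following properties. Here $R=\operatorname{diag}(\rho_s)$.*

*(a) The successors of $s$ in $E$ have degree at most $k_s$, and exactly $k_s$ if $s$ has type min or max.*

*(b) There is a rational vector $X$, positive for small $\delta>0$, such that $X_s=\Theta(\delta^{-k_s-1})$ and $(1+\delta)X-E(X)$ lies between two positive constants.*

*(c) For every regular $y_t$, the distance $d(F(R^ty_t),R^{t+1}E(y_t))$ is negligible.*

*(d) The sequence $x_t=R^{-t}g_t$ is regular.*

**Proof.** Consider (1) with $B=\emptyset$. It is solvable for large $\alpha$, solvability persists when $\alpha$ grows, and a minimal coordinate shows that it requires $\alpha>\min_s\gamma_s$. Let the *threshold* $\rho$ be the infimum of the solvable $\alpha$. There is no solution at $\rho$, since twice that solution would be a supersolution for a smaller $\alpha$. Hence the rational solution $X(\delta)$ at $\rho+\delta$ has a pole at $0$.

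Let $A$ be the set of coordinates with a pole, and $B$ its complement. A state of type min is in $A$ exactly when all its successors are. Any other state is in $A$ exactly when some successor is. Thus $(\rho+\delta)X-F|_A(X)$ lies between two positive constants on $A$. On $B$, the vector $X(0)$ solves the equation of $F|_B$ at $\rho$, so $F|_B$ has a smaller threshold. Give the states of $A$ the rate $\rho$, and continue with $F|_B$.

In the end every state has a successor of its own rate. Its other successors have larger rates if its type is min, and smaller rates otherwise. Obtain $E$ by deleting the arcs between different rates and dividing $\gamma_s$ by $\rho_s$. Rescaling $\delta$ in each rate class gives (b), which defines $k_s$.

The deleted arcs are eventually never extremal at states of type min or max, and they contribute a negligible fraction to sums. This gives (c).

By (2), the regular sequence $Q(t)=[X](t)$ satisfies $Q(t+1)=E(Q(t))$ for large $t$. By (c) and nonexpansiveness, $d(g_t,R^tQ(t))$ increases by a negligible amount per step. It is therefore bounded, which gives (d).

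Finally, the recursion for $Q$ shows that $k_s$ is the least degree of a successor for type min, and the largest for the other types. At states of type min or max, delete the arcs to other degrees. This gives (a) and preserves (b) and (c). ∎

By (c) and (d), both $d(x_{t+1},E(x_t))$ and $x_{t+1}-E(x_t)$ are negligible. Let $U_k$ be the set of states of degree $k$, let $n_k=|U_k|$, and let $U_{<j}=\bigcup_{k<j}U_k$.

### 3.2 Periodic models

A *$p$-model* is a family of polynomial vectors $Y_r(\tau)$, for $r\in\mathbb Z_p$, such that $Y_{r,s}$ has degree $k_s$ and a positive leading coefficient, and
$$Y_{r+1}(\tau+1)=E(Y_r(\tau))\quad\text{for all large real }\tau.$$
We write $y_t=Y_t(t)$, reading the subscript modulo $p$. The next lemma shows that gaining accuracy at the states of low degree gains accuracy everywhere, at no further cost in the period.

**Lemma 5.** *Let $j\ge1$. Suppose polynomials $Y_{r,s}$ are given for $r\in\mathbb Z_p$ and $s\in U_{<j}$, with $x_t(s)-Y_{t,s}(t)$ negligible. Then they extend to a $p$-model with $d(x_t,y_t)=O(t^{-j})$.*

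**Proof.** *Extension.* The given polynomials have the required degrees and signs, since $x_t$ is regular. On $U_{<j}$, the difference $Y_{r+1}(\tau+1)-E(Y_r(\tau))$ is well defined by Lemma 4(a). It is eventually a polynomial and is negligible along $\tau\equiv r$, so it is eventually zero.

Lift $E$ to $U\times\mathbb Z_p$ by giving $(s,r+1)$ the successors $(s',r)$, for the successors $s'$ of $s$. Consider (1) for the lifted system, with $\alpha=1+\delta$, $B=U_{<j}\times\mathbb Z_p$, and rational boundary values satisfying $[\beta_{s,r}]=Y_{r,s}$. By Lemma 4(b), for a large constant $C$, the lifts of $CX$ and $X/C$ are a supersolution and a subsolution. So there is a rational solution with poles of order $k_s+1$. By (2), its image under $[\cdot]$ is a $p$-model.

*Convergence.* Fix $\xi>0$ and a large $\tau_0$. Choose $t_1\ge\tau_0$ such that the errors $d(x_{t+1},E(x_t))$ for $t\ge t_1$ sum to at most $\xi$, and $x_t$ is within a factor $e^\xi$ of $y_t$ on $U_0$ for $t\ge t_1$.

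On $U_0$ the polynomials are constant. Outside $U_0$, both the polynomials and $x_t$ tend to infinity. Hence there are $c>0$ and $t_2\ge t_1$ with
$$x_{t_1}\le e^\xi Y_{t_1}(t_1+c),\qquad x_{t_2}\ge e^{-\xi}Y_{t_2}(\tau_0).$$
Monotonicity and homogeneity give, for $t\ge t_2$,
$$e^{-2\xi}Y_t(t-t_2+\tau_0)\le x_t\le e^{2\xi}Y_t(t+c).$$
Since $\xi$ was arbitrary, $d(x_t,y_t)\to0$.

*Rate.* Let $z_t=Y_t^{(j)}(t)$ be the $j$-th derivative in $\tau$. It vanishes on $U_{<j}$, and elsewhere it is positive and $\Theta(t^{k_s-j})$ for large $t$.

For a polynomial $f$, the numbers $f(t)$ and $f(t)+\lambda f^{(j)}(t)$ have the same sign when $t$ is large and $|\lambda|\le c't^j$, for a suitable $c'>0$. Apply this to the differences of coordinates of $Y_r$. It shows that $y_t+\lambda z_t$ selects the same matrix $M_r$ as $y_t$. Differentiating $Y_{r+1}(\tau+1)=M_rY_r(\tau)$ now gives
$$E(y_t+\lambda z_t)=y_{t+1}+\lambda z_{t+1}\qquad(t\text{ large},\ |\lambda|\le c't^j).\tag{3}$$

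Let $\lambda_t\ge0$ be least such that $|x_t-y_t|\le\lambda_tz_t$ outside $U_{<j}$. By the convergence just proved, $\lambda_t=o(t^j)$. Up to negligible errors, $x_t$ lies between $y_t-\lambda_tz_t$ and $y_t+\lambda_tz_t$ on all of $U$. By (3) and monotonicity, $\lambda_{t+1}$ exceeds $\lambda_t$ by at most a negligible amount. Hence $\lambda_t$ is bounded, and $d(x_t,y_t)=O(t^{-j})$. ∎

**Lemma 6.** *Let $f:\mathbb R^m\to\mathbb R^m$ be monotone, continuous and piecewise affine, and let $w_{i+1}-f(w_i)$ be negligible. Assume one of the following.*

*(i) $f$ is a system with a positive fixed point, and $w_i$ stays in a compact set of positive vectors.*

*(ii) $f(0)=0$, and there is a positive vector $a$ with $f(w+\lambda a)=f(w)+\lambda a$ for all $w,\lambda$.*

*Then $w_i-f^i(b)$ is negligible for some periodic point $b$ of period at most $2^m$. If $f$ is concave, the period is at most $\Lambda(m)$.*

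**Proof.** Use the metric $d$ in case (i), and the norm $\|w\|_a=\max_s|w_s|/a_s$ in case (ii). Then $f$ is nonexpansive, and Theorem 1(a) applies after taking logarithms or rescaling. Put $L=(2^m)!$, so that every orbit of $f^L$ converges.

The points $w_{L(\ell+i)}$ stay close to $f^{Li}(w_{L\ell})$: the distance is at most the sum of the errors after time $L\ell$. This sum tends to $0$ with $\ell$. So $w_{Li}$ is a Cauchy sequence, and its limit $b$ satisfies $f^L(b)=b$. Nonexpansiveness gives Lyapunov stability, and Theorem 1 bounds the period of $b$.

Near $b$ we have $f^L(b+h)=b+H(h)$, where $H$ is monotone and positively homogeneous. Moreover, $H(h+\lambda a)=H(h)+\lambda a$. In case (i) this holds with $a=b$, since for small $h$ and $\lambda$,
$$f^L(b+h+\lambda b)=(1+\lambda)f^L\big(b+\tfrac h{1+\lambda}\big).$$
Thus $H$ is nonexpansive for $\|\cdot\|_a$, and $\|H^i(h)\|_a$ decreases to a Lipschitz function $\varphi(h)$. Dini's theorem on the unit sphere gives $K$ such that
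$$\|H^K(h)\|_a\le\varphi(h)+\tfrac12\|h\|_a\quad\text{for all }h.$$
The vectors $h_i=w_{Li}-b$ follow $H$ with negligible errors and tend to $0$. So $\varphi(h_i)$ is at most the sum of the later errors, which is negligible. Therefore $\|h_{i+K}\|_a\le\frac12\|h_i\|_a$ up to a negligible term, and $h_i$ is negligible. The other indices follow because $f$ is Lipschitz. ∎

**Lemma 7.** *For each $j\ge1$ there is a $p$-model such that $x_t-y_t$ is negligible on $U_{<j}$ and $d(x_t,y_t)=O(t^{-j})$. Here $p\le\prod_{k<j}2^{n_k}$, and $p\le\prod_{k<j}\Lambda(n_k)$ if $G$ is an MDP.*

**Proof.** For an MDP no state has type max, so all maps to which we apply Lemma 6 are concave. An empty class $U_k$ needs no treatment and contributes the factor $1$.

For $j=1$, apply Lemma 6(i) to $E|_{U_0}$, which fixes the restriction of $[X]$ to $U_0$. Then apply Lemma 5.

Now let $Y$ be the model for $j$. The restriction $w_t$ of $x_t-y_t$ to $U_j$ is bounded. For $r\in\mathbb Z_p$, define a map $H_r$ on $\mathbb R^{U_j}$ as follows, where $\gamma_s$ is the weight in $E$.

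- If $s$ has type sum, then $H_r(w)_s$ is $\gamma_s$ times the sum of $w$ over the successors of $s$ in $U_j$.
- Otherwise let $s^*$ be the successor selected by $Y_r(\tau)$ for large $\tau$. Put $H_r(w)_s=\gamma_s\operatorname{op}_s(w_{s'}+c_{s'})$, where $s'$ ranges over the successors for which $Y_{r,s'}-Y_{r,s^*}$ is a constant $c_{s'}$.

In the second case, the omitted successors differ from $s^*$ by amounts that tend to infinity. A bounded perturbation therefore does not make them extremal. Since $x_t-y_t$ is negligible on $U_{<j}$, it follows that $w_{t+1}-H_t(w_t)$ is negligible.

We have $H_r(0)=0$. Let $a_r$ be the vector of leading coefficients of $Y_r$ on $U_j$. As $j\ge1$, polynomials of degree $j$ with a constant difference have the same leading coefficient. Hence
$$H_r(w+\lambda a_r)=H_r(w)+\lambda a_{r+1}.$$
Apply Lemma 6(ii) to $H_{p-1}\circ\dots\circ H_0$ and the sequence $w_{pi}$. It shows that $w_t$ differs negligibly from a sequence of period $pq$, where $q\le2^{n_j}$, and $q\le\Lambda(n_j)$ for an MDP. Add this sequence to $Y$ on $U_j$, and apply Lemma 5 with $j+1$ and $pq$. ∎

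**Theorem 8** *(Upper bound)***.** *Every SSG with $n$ states has $P_\infty(G)\le2^n$. Every MDP with $n$ states has, for all $j\ge1$,*
$$P_j(G)\le\max_{n_0+\dots+n_{j-1}\le n}\ \prod_{k<j}\Lambda(n_k)=2^{O(\sqrt{jn\log(1+n/j)})}.$$

**Proof.** Take the model of Lemma 7, put $\hat y_t=R^ty_t$, and fix a player. On each residue class modulo $p$, the coordinates of $\hat y_t$ are exponentials times polynomials, so their order is eventually constant. Hence there are admissible strategies $\sigma_r$, for $r\in\mathbb Z_p$, with $F^{\sigma_t}(\hat y_t)=F(\hat y_t)$ for large $t$. By Lemma 4(c), $d(F^{\sigma_t}(\hat y_t),\hat y_{t+1})$ is negligible.

For large $N$, let $\pi$ play optimally when at most $N$ moves remain, and let $\pi_{t+1}=\sigma_t$ for $t\ge N$. Put $h_t=v-v^\pi_t$, so that $h_N=g_N$. As long as $h_t<\eta$, Lemma 2 shows that $h_{t+1}$ vanishes outside $U$ and equals $F^{\sigma_t}(h_t)$ on $U$. Nonexpansiveness then gives, for some $\theta<1$ and uniformly in $t\ge N$,
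$$d(h_t,g_t)\le d(g_N,\hat y_N)+O(\theta^N)+d(\hat y_t,g_t)=O(N^{-j}).$$
For large $N$ this implies $h_t\le2g_t<\eta$, so the bound holds for all $t\ge N$ by induction. Thus $N=O(\epsilon^{-1/j})$ makes $\pi$ relatively $\epsilon$-optimal.

If $j$ exceeds all degrees, then $d(g_t,\hat y_t)$ is negligible, and $N=O(\log\epsilon^{-1})$ suffices. In this case $p\le2^n$.

Finally, $\ln\Lambda(m)=O(\sqrt{m\ln(1+m)})$. The Cauchy–Schwarz and Jensen inequalities give
$$\sum_{k<j}\sqrt{n_k\ln(1+n_k)}\le\sqrt{jn\ln(1+n/j)}.\qquad∎$$

## 4 A lower bound on the period in MDPs

We first describe how to turn a recursion into a game. Write $u_t=1-v_t$.

*Networks.* In a *network*, each node $i$ has two inputs $i',i''$, possibly equal, and a type min, max or sum. All nodes update simultaneously. The game of the network has a coin toss state $c_i$ for each node.

- If $i$ has type min or max, add a state with arcs to $c_{i'}$ and $c_{i''}$, owned by Player 1 or Player 2, respectively. The arcs of $c_i$ lead to this state and to an *injection state* $\iota_i$, specified later.
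- If $i$ has type sum, the arcs of $c_i$ lead to two new coin toss states. One has both arcs to $c_{i'}$, and the other has both arcs to $c_{i''}$.

Then
$$u_{t+2}(c_i)=\tfrac12\operatorname{op}_i\big(u_t(c_{i'}),u_t(c_{i''})\big)+\tfrac12u_{t+1}(\iota_i),\tag{4}$$
where the last term is absent for sums. For the other types, $u_1(c_i)=(1+u_0(\iota_i))/2$.

Let $e_0=\perp$. For $\ell=1,2$, let $e_\ell$ be a coin toss state with both arcs to $e_{\ell-1}$. Thus $u_t(e_\ell)$ is $1$ for $t<\ell$ and $0$ otherwise.

In our games, every cycle passes through some $c_i$ with an injection state, and injection states lead surely to $\perp$. So all infinite-horizon values are $1$, and $g_t=u_t$.

*Probes.* A *probe* is an extra state of Player 1 with arcs to two states $s,s'$. Suppose $0<u_t(s)<u_t(s')$. A schedule that chooses $s'$ with $t+1$ moves left has relative error at least $u_t(s')/u_t(s)-1$.

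*Programs.* A *program* has variables with initial values in $\{1,2\}$. They are updated simultaneously by expressions of depth at most three in the binary operations $+$ and $\min$. A constant is a variable that copies itself.

**Lemma 9.** *For a program with $m$ variables there is an MDP with $O(m)$ states, including a state $c_x$ for each variable $x$, such that $g_{1+8\tau}(c_x)=2^{-1-4\tau}x(\tau)$ for all $\tau\ge0$.*

**Proof.** Pad each expression to depth exactly three, using $\min(x,x)$ for copying. Put one more copying node on top to represent the variable. Its injection state is $e_1$ if $x(0)=2$, and all other injection states are $\perp$. Then $u_1(c_x)=x(0)/2$, and the last term of (4) vanishes for $t\ge1$. Four applications of (4) perform one update. ∎

The following version of a classical phenomenon [6] shows that Theorem 8 needs $\epsilon>0$.

**Lemma 10.** *There is an MDP in which no relatively $0$-optimal schedule has a period.*

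**Proof.** Use the program $(x,y,z)\leftarrow(x+y,\,z+z,\,x+x)$, started at $(2,1,1)$, with a probe on $c_x,c_y$. Its characteristic polynomial is $(\lambda-2)(\lambda^2+\lambda+2)$, and the all-ones vector has eigenvalue $2$. Hence $x(\tau)-y(\tau)=\operatorname{Re}(\kappa\mu^\tau)$, where $\kappa\ne0$ and $\mu=(-1+\sqrt{-7})/2$.

The number $\mu/\bar\mu$ has minimal polynomial $2\zeta^2+3\zeta+2$, so it is not a root of unity. Thus $x-y$ takes both signs on every infinite arithmetic progression. ∎

*The tower.* Fix a prime $q$ and $j\ge1$. For each level $k<j$, the tower has a ring of variables $z^k_i$, $i\in\mathbb Z_q$, and two variables $\alpha^k,\beta^k$. The ring stores one digit of a counter, and $\alpha^k-\beta^k$ is the carry into that digit. Each level will raise the degree of growth by only one.

Initially $z^k_0=2$ for all $k$, $\alpha^0=2$, and all other variables are $1$. The variables $\alpha^0,\beta^0$ are constant. The other updates are
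$$\begin{aligned}
z^0_i&\leftarrow z^0_{i-1},\\
z^k_i&\leftarrow\min\big(z^k_i+2\alpha^k,\ z^k_{i-1}+2\beta^k+1\big)&&(1\le k<j),\\
\alpha^{k+1}&\leftarrow\alpha^k+z^k_0&&(0\le k<j-1),\\
\beta^{k+1}&\leftarrow\min\big(\alpha^k+z^k_0,\ \beta^k+z^k_1+1\big)&&(0\le k<j-1).
\end{aligned}$$
Apply Lemma 9, and add a probe on the states of $z^{j-1}_0$ and $z^{j-1}_1$. The resulting MDP has $O(jq)$ states.

**Lemma 11.** *Suppose $q^j\nmid p$. Then every schedule for the tower with period $p$ and initial phase $N$ has relative error at least $c(N+1)^{-(j-1)}$, where $c>0$ depends only on $q,j,p$.*

**Proof.** We claim that the following hold at all times.

1. The difference $\alpha^k-\beta^k$ is $0$ or $1$. We call the value $1$ a *pulse*.
2. The entries of ring $k$ are equal, except for one that is larger by $1$. We call its index the *pointer*.

Both hold initially. Assume they hold at some time, and let $k\ge1$. Without a pulse, the first argument of the minimum for $z^k_i$ is at most the second, for every $i$. With a pulse, the second is at most the first. So the ring keeps its form, and its pointer advances by one exactly at a pulse. The same is true for ring $0$, which has a pulse at every step.

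The next value of $\alpha^{k+1}-\beta^{k+1}$ is
$$\max\big(0,\ (\alpha^k-\beta^k)+z^k_0-z^k_1-1\big).$$
It is $1$ if level $k$ has a pulse and pointer $0$, and it is $0$ otherwise. This proves the claim.

By induction on $k$, the pulses of level $k$ occur exactly at the times $k+iq^k$, for $i\ge0$. So, from time $j$ on, the top pointer advances by one in any $q^{j-1}$ consecutive steps. The updates also show, by induction on $k$, that $z^k_i$, $\alpha^{k+1}$ and $\beta^{k+1}$ are $O((\tau+1)^k)$ at time $\tau$.

Since $q$ is prime and $q^j\nmid p$, there is a positive $\ell\le q^j$ with $\ell p\equiv q^{j-1}\pmod{q^j}$. Choose $\tau$ between $\max(N,j)$ and $\max(N,j)+q^j$ at which the top pointer is $0$. At time $\tau+\ell p$ it is $1$.

The schedule makes the same choice at the probe with $2+8\tau$ and with $2+8(\tau+\ell p)$ moves left. One of these two choices selects the larger variable. The two variables differ by $1$ and are $O((N+1)^{j-1})$, which gives the bound. ∎

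**Theorem 12** *(Lower bound for MDPs)***.** *For all sufficiently large $n$ and all $j\ge1$, there is an MDP with $n$ states such that*
$$P_j(G)=2^{\Omega(\sqrt{jn\log(1+n/j)})}.$$
*In particular, there are MDPs with $P_\infty(G)=2^{\Omega(n)}$.*

**Proof.** Take the disjoint union of the towers for all primes $q\le x$. Consider relatively $\epsilon$-optimal schedules with a fixed period $p$ and $N=O(\epsilon^{-1/j})$. If some $q^j$ does not divide $p$, then Lemma 11 gives $\epsilon=\Omega(\epsilon^{(j-1)/j})$, which fails as $\epsilon\to0$. By Chebyshev's estimates,
$$P_j(G)\ge\prod_{q\le x}q^j=2^{\Omega(jx)},$$
and the number of states is $O(jx^2/\log x)$.

If $n/j$ is at least a suitable absolute constant $C$, choose $x=\Theta(\sqrt{(n/j)\log(n/j)})$ so that there are at most $n$ states. Pad with states that lead to $\perp$.

Otherwise, use the construction for $j'=\lfloor n/C\rfloor\le j$. It gives $P_j\ge P_{j'}=2^{\Omega(n)}$. This suffices, since $\sqrt{jn\log(1+n/j)}=O(n)$. ∎

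## 5 A lower bound on the period in SSGs

With both players, we can simulate monotone Boolean networks. A node costs two states, so one orbit of a network gives a period of at most about $2^{n/2}$. We recover the missing factor by running different orbits at even and at odd times.

**Lemma 13.** *Let $f$ be the update map of a network with $m$ nodes of types min and max, and let $A,B\in\{0,1\}^m$. There is an SSG with $2m+6$ states in which, for all $\tau\ge0$,*
$$g_{2+2\tau}(c_i)=2^{-\tau-2}\big(3+f^\tau(A)_i\big),\qquad g_{3+2\tau}(c_i)=2^{-\tau-2}\big(2+f^\tau(B)_i\big).$$

**Proof.** For $a,b\in\{0,1\}$, let $e_{ab}$ be a coin toss state with arcs to $e_a$ and $e_{1+b}$. Then $u_t(e_{ab})$ equals $1$, $(1+a)/2$ and $b/2$ for $t=0,1,2$, and is zero afterwards.

Let $\iota_i=e_{A_iB_i}$. We get $u_0(c_i)=u_1(c_i)=1$, and (4) gives $u_2(c_i)=(3+A_i)/4$ and $u_3(c_i)=(2+B_i)/4$. For $t\ge2$ the injection term vanishes. The claim follows because min and max commute with increasing affine maps. ∎

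The next construction adapts the circular counter of Enciso and Just [9], so that one network can count in two coprime bases.

**Lemma 14.** *For each $1<c<2$ and all large $m$, there is a network with at most $m$ nodes of types min and max, two nodes $o,\bar o$, and Boolean start vectors $A,B$ with the following properties. On both orbits $\bar o=1-o$. On the orbits of $A$ and $B$, the node $o$ is $1$ exactly at the multiples of $T_A$ and $T_B$, respectively, where $\operatorname{lcm}(T_A,T_B)\ge c^{2m}$.*

**Proof.** Fix an even $w\ge4$ such that $b=\binom w{w/2}-1$ satisfies $(b-1)^{1/w}>c$. The *symbols* are $0,\dots,b-1$ and $\#$. The *modes* are *idle* and the pairs $(\beta,\kappa)$, with a base $\beta\in\{b-1,b\}$ and a carry $\kappa\in\{0,1\}$. Let $\psi$ map a symbol and a mode to a symbol, a mode and a bit, as follows.

- In idle mode, it changes nothing and returns the bit $0$.
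- On a digit $a<\beta$ in mode $(\beta,\kappa)$, it returns $(a+\kappa)\bmod\beta$, the mode $(\beta,\lfloor(a+\kappa)/\beta\rfloor)$ and the bit $0$.
- On $\#$ in mode $(\beta,\kappa)$, it returns $\#$, the mode $(\beta,1)$ and the bit $\kappa$.

The remaining cases are arbitrary.

Encode the symbols by the $w$-bit words with $w/2$ ones, the modes by unit vectors, and the bit by a pair $(o,\bar o)$. All encoded inputs have the same number of ones. So on these inputs each output bit is a disjunction of conjunctions of input bits. The constant $0$ is the conjunction of two different mode bits. Thus $\psi$ is computed by a layered circuit of binary min and max nodes, of some depth $D$ and of size $O_w(1)$.

Let $L>D$ with $L\equiv1\pmod D$. Feed the output mode directly back into the circuit. Feed the output symbol back through $L-D$ layers of $w$ copying nodes. The network has $wL+O_w(1)$ nodes, and it implements
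$$(a_\tau,q_\tau,o_\tau)=\psi(a_{\tau-L},q_{\tau-D}).\tag{5}$$

View (5) as rewriting cell $\tau\bmod L$ of a circular tape at time $\tau$. Let the mode be idle unless $D\mid\tau$, and let the non-idle mode have base $\beta$. In each round of $DL$ steps, this mode visits the cells $0,D,\dots,(L-1)D$ modulo $L$, each once.

Put $\#$ in cell $0$. In the other cells, in this order, put the digits of a number in base $\beta$, least significant first. Each round then adds $1$ modulo $\beta^{L-1}$. If the number is $0$ at time $0$, we obtain a two-sided periodic solution of (5), in which $o_\tau=1$ exactly when $DL\beta^{L-1}$ divides $\tau$.

Start every node with the value that it has at time $0$ in this solution. The two bases give the vectors $A$ and $B$. The largest admissible $L$ is $m/w-O_w(1)$, and so, for large $m$,
$$\operatorname{lcm}(T_A,T_B)\ge\big(b(b-1)\big)^{L-1}\ge c^{2m}.\qquad∎$$

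**Theorem 15** *(Lower bound for SSGs)***.** *For each $1<c<2$ and all large $n$, there is an SSG with $n$ states in which every period of every relatively $\epsilon$-optimal schedule of Player 1 is at least $c^n$. This holds for all $\epsilon<1/3$ and all initial phases.*

**Proof.** Apply Lemma 14 with some $c'\in(c,2)$ and $m=\lfloor(n-7)/2\rfloor$. Then apply Lemma 13, add a probe on $c_o,c_{\bar o}$, and pad to $n$ states.

For $t\ge2$, the two gaps at the successors of the probe have ratio $4/3$ or $3/2$. Hence a relatively $\epsilon$-optimal schedule always chooses the smaller one. Its choices reproduce the bit $o$ of one orbit at even times and of the other orbit at odd times.

If $p$ is a period of the schedule, then so is $2p$, and both bit sequences eventually have period $p$. So $T_A$ and $T_B$ divide $p$, and $p\ge(c')^{2m}\ge c^n$ for large $n$. ∎

## 6 Conclusion

Under relative error, the initial phase and the period of a counter can be traded against each other in MDPs. In SSGs, the worst-case period is $2^{n-o(n)}$ throughout the range. Our lower-bound games have all values equal to $1$, and $g_t\le1-v_t$ in every game. The same bounds therefore hold if the error is measured against the optimal probability of missing the deadline.

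We have not estimated how the constants in the initial phase depend on the game. We also leave open the base of the exponential growth of $P_\infty$ for MDPs, and in particular whether it is smaller than $2$.

## References

[1] M. Akian, S. Gaubert, J. Grand-Clément and J. Guillaud. The operator approach to entropy games. arXiv:1904.05151.

[2] M. Akian, S. Gaubert and B. Lemmens. Stability and convergence in discrete convex monotone dynamical systems. *J. Fixed Point Theory Appl.* 9, 2011. arXiv:1003.5346.

[3] M. Akian, S. Gaubert, B. Lemmens and R. Nussbaum. Iteration of order preserving subhomogeneous maps on a cone. *Math. Proc. Cambridge Philos. Soc.* 140, 2006. arXiv:math/0410084.

[4] G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski and E. Solan. Reachability and safety objectives in Markov decision processes on long but finite horizons. arXiv:1911.05578.

[5] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.

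[6] J. Bather. Optimal decision procedures for finite Markov chains. Part I: Examples. *Adv. Appl. Probab.* 5, 1973.

[7] K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

[8] A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.

[9] G. A. Enciso and W. Just. Large attractors in cooperative bi-quadratic Boolean networks. Part I. arXiv:0711.2799.

[10] Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell. On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.

[11] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.

[12] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.* (3) 5, 1903.

[13] B. Lemmens and M. Scheutzow. On the dynamics of sup-norm non-expansive maps. *Ergodic Theory Dynam. Systems* 25, 2005.

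[14] B. L. Miller and A. F. Veinott, Jr. Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* 40, 1969.

[15] P. J. Schweitzer and A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems, *Math. Oper. Res.* 2, 1977; and Geometric convergence of value-iteration in multichain Markov decision problems, *Adv. Appl. Probab.* 11, 1979.

[16] W. H. M. Zijm. Asymptotic expansions for dynamic programming recursions with general nonnegative matrices. *J. Optim. Theory Appl.* 54, 1987.
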